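# Short proofs of the sampling distribution and stability theorems for the grey wolf optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Shi showed that, under the stagnation assumption, each coordinate of a search agent of the grey wolf optimizer (GWO) has a symmetric single-peak probability density function (PDF), and that the GWO is order-1 and order-2 stable. This paper gives shorter, self-contained proofs. First, the current position is held constant. Once the step radii are fixed, the new position is a sum of three uniform variables, which determines the shape, support and smoothness of its PDF. Then the same argument is applied to a random current position, and the moments are obtained from one binomial expansion. Finally, stability is proved from the triangle inequality and the inequality of arithmetic and geometric means, with no PDF or moment recursion. The proofs also give more: the one-step PDF is continuously differentiable in a case previously left undecided, and every run of $T$ iterations ends within $O(1/T)$ of the centroid of the leaders.

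## 1. Introduction

Two basic questions about a swarm-based meta-heuristic are where it samples new solutions and whether its agents settle down. Both are commonly studied under the stagnation assumption, which freezes the best positions found so far. For particle swarm optimization [1], the mean and variance during stagnation were analyzed in [2], the assumption was weakened in [3-4], and the stationary distribution was recently shown to be non-Gaussian [5].

The grey wolf optimizer (GWO) of Mirjalili, Mirjalili and Lewis [6] moves each agent under the guidance of three leaders. Wang and Shi [7] answered both questions for it. Their main result is that, under stagnation, the PDF of each coordinate is single-peak and symmetric about the centroid of the leaders, and the algorithm is order-1 and order-2 stable [7, Propositions 3.2, 3.4 and 3.5]. They compute a distribution function over four plane regions, analyze convolutions of piecewise logarithmic functions, and carry the shape of the PDF through an induction. They then expand the moments in a five-fold sum and solve the variance recursion. We know of no other proof. Global convergence, which they defer to a second part, is not considered here.

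This paper replaces those steps by two observations. The first is that the logarithmic functions never need to be convolved. Conditionally on the step radii, all the summands are uniform, and the required properties survive averaging over the radii. The second is that order-2 stability has a deterministic cause: the products of the control parameters up to the end of a run are so small that every trajectory is forced to the centroid.

The tools are classical. Viewing single-peak laws as mixtures of uniform laws goes back to Khinchine [8], and the closure of symmetric single-peak laws under convolution is due to Wintner [9]; see also [10]. The special case needed here is proved directly. Section 4.2 removes an absolute value by symmetry, as is done for one summand in [7], and then uses the standard moment expansion for random affine recursions [11]. No result of these works is assumed.

Section 2 recalls the algorithm. Section 3 treats a constant current position. Section 4 treats a random position, its moments and its stability, and section 5 concludes. The proofs are in the Appendix.

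## 2. A brief description of GWO

Let $T$ be the number of iterations, and let $\mathbf p_1(t),\mathbf p_2(t),\mathbf p_3(t)$ be the three best positions at iteration $t$, called the leaders. Coordinate $j$ of agent $i$ is updated by

$$x_{ij}(t+1)=\frac13\sum_{k=1}^3x'_{kj}(t),\qquad x'_{kj}(t)=p_{kj}(t)+A_{kj}\,|C_{kj}p_{kj}(t)-x_{ij}(t)|, \tag{2.1}$$

where

$$A_{kj}\sim U[-a(t),a(t)],\qquad C_{kj}\sim U[0,2],\qquad a(t)=2\left(1-\frac tT\right). \tag{2.2}$$

All coefficients are drawn afresh at each update, independently of each other and of the past. As in [7], positions are not clipped to the feasible region. The initial coordinate $x_{ij}(1)$ may have any bounded distribution that does not depend on $T$. This includes the uniform initialization used in [7].

## 3. Sampling distribution of $\mathbf x_i(t+1)$ with constant $\mathbf x_i(t)$

### 3.1 Assumptions and notation

The stagnation assumption says that the leaders are constant vectors. We fix $i$ and $j$, omit these indices, and put $c=\frac13(p_1+p_2+p_3)$. For $1\le t<T$, let

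$$U_k=\frac{A_k}{a(t)},\qquad R_k=\frac{a(t)}3\,|C_kp_k-x(t)|.$$

Then Eq. (2.1) becomes

$$x'_k=p_k+3R_kU_k,\qquad x(t+1)=c+R_1U_1+R_2U_2+R_3U_3. \tag{3.1}$$

The $U_k$ are independent $U[-1,1]$ variables. They are independent of $R=(R_1,R_2,R_3)$, whether $x(t)$ is constant or random.

We call a PDF $h$ *single-peak about $b$ with radius $d$* if $h(b+v)$ is a non-increasing function of $|v|$ and is positive exactly when $|v|<d$. Symmetry is thus part of the definition. The value $h(b)=+\infty$ is allowed.

We will use the following averaging rule.

**(M)** Suppose that, given $R$, a variable $Z$ has a PDF $f_R$ that is single-peak about $0$ with radius $\rho(R)$. Then $Z$ has the PDF $v\mapsto\mathbb Ef_R(v)$, which is single-peak about $0$ with radius $\operatorname{ess\,sup}\rho(R)$.

Indeed, the formula for the PDF is Tonelli's theorem. The inequalities $f_R(v)\ge f_R(v')$ for $|v|\le|v'|$ are preserved by expectation, and $\mathbb Ef_R(v)>0$ exactly when $P\{\rho(R)>|v|\}>0$.

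In the rest of this section $x(t)=x$ is constant. Put

$$m_k=a(t)\big(|x-p_k|-|p_k|\big),\qquad n_k=a(t)\big(|x-p_k|+|p_k|\big).$$

The variable $a(t)(C_kp_k-x)$ is uniform on an interval with center $a(t)(p_k-x)$ and half-length $a(t)|p_k|$. Changing its sign if necessary, we obtain

$$3R_k=|S_k|,\qquad S_k\sim U[m_k,n_k]\ \text{ independent},\qquad |m_k|\le n_k. \tag{3.2}$$

When $p_k=0$, $S_k$ is the constant $n_k$.

### 3.2 Sampling distribution of $\mathbf x'_k$

Write $\ln^+z=\ln\max\{z,1\}$.

**Proposition 1.1**

If $p_k\ne0$, then $x'_k$ has a PDF $g_k$ that is single-peak about $p_k$ with radius $n_k$. For $v\neq0$,

$$g_k(p_k+v)=\frac1{2(n_k-m_k)}\left(\ln^+\frac{n_k}{|v|}-\operatorname{sgn}(m_k)\ln^+\frac{|m_k|}{|v|}\right). \tag{3.3}$$

Eq. (3.3) contains all the branches of [7, Eqs. (3.5) and (3.6)]. None of the later propositions depends on it.

### 3.3 Sampling distribution of $\mathbf x_i(t+1)$

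We first consider fixed radii.

**Proposition 2.1**

For $r_1,r_2,r_3>0$, the sum $r_1U_1+r_2U_2+r_3U_3$ has a continuously differentiable PDF $f_r$. It is single-peak about $0$ with radius $r_1+r_2+r_3$, and

$$|f_r'(v)|\le\tfrac14(r_1r_2r_3)^{-2/3}\qquad(v\in\mathbb R). \tag{3.4}$$

Since $2/3<1$, this bound has finite expectation when the radii are distributed as in Eq. (3.2). Smoothness therefore survives averaging, as the shape does.

**Proposition 2.2**

If $n_1,n_2,n_3>0$, then $x(t+1)$ has a PDF $h$ that is single-peak about $c$ with radius $\frac13\sum_kn_k$. Moreover, $h$ is bounded and continuously differentiable on $\mathbb R$, and $h'(c)=0$.

Different coordinates use independent coefficients. Hence the joint PDFs of $\mathbf x'_k$ and $\mathbf x_i(t+1)$ are the products of the coordinate PDFs, and they are positive exactly on the corresponding open boxes.

**Remark 1**

In [7, Corollary 2.3], differentiability is proved only when some $m_k$ is positive. Proposition 2.2 removes that restriction. Its own hypothesis fails only if $x=p_k=0$ for some $k$. That case is implicitly excluded in [7] as well, where the formulas divide by $n_k-m_k=2a(t)|p_k|$. Some exclusion is necessary: if $x=p_1=p_2=0\ne p_3$, then $h$ is a rescaling of $g_3$, which is unbounded by Eq. (3.3).

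## 4. Sampling distribution of $\mathbf x_i(t+1)$ with random $\mathbf x_i(t)$

From now on only stagnation is assumed. Put $y(t)=x(t)-c$ and $d_t=\operatorname{ess\,sup}|y(t)|$. Each $d_t$ is finite by Eq. (2.1). The three subsections below are proved independently of one another.

### 4.1 Shape of the PDF of $x_{ij}(t)$

**Proposition 3.1**

Suppose that $P\{x(1)=0\}=0$, as for uniform initialization, or that $p_1p_2p_3\neq0$. For $2\le t\le T$, $x(t)$ has a PDF that is single-peak about $c$ with radius $d_t$, and

$$d_t\ge d_1\prod_{\tau=1}^{t-1}a(\tau). \tag{4.1}$$

**Remark 2**

The three summands in Eq. (3.1) all involve $x(t)$, so they are in general dependent. The convolution result used in the last step of the proof of [7, Proposition 3.2] therefore does not apply directly. Conditioning on $R$ avoids this difficulty, because rule (M) allows dependent radii.

### 4.2 Moments of $x_{ij}(t)$

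Let $\mu_r(t)=\mathbb Ey(t)^r$, and define

$$\xi=-\frac13\sum_{k=1}^3U_k,\qquad \eta=\frac13\sum_{k=1}^3U_k(C_kp_k-c),\qquad p_0=\frac49\sum_{k=1}^3p_k^2-c^2.$$

The law of $(\xi,\eta)$ does not depend on $t$. Also $p_0\ge\frac19\sum_kp_k^2$, since $c^2\le\frac13\sum_kp_k^2$.

**Proposition 3.2**

For every positive integer $r$ and $1\le t<T$,

$$\mu_r(t+1)=a(t)^r\sum_{l=0}^r\binom rl\,\mathbb E(\xi^l\eta^{r-l})\,\mu_l(t). \tag{4.2}$$

This vanishes for odd $r$. For $r=2$ it reads

$$\mu_2(t+1)=\frac{a(t)^2}9\big(\mu_2(t)+p_0\big). \tag{4.3}$$

For $t\ge2$ the $\mu_r(t)$ are thus the central moments, and $\mu_2(t)$ is the variance $\mathbb Dx(t)$. Eq. (4.3) is the recursion of [7, Proposition 3.3]. Its initial value must be the second moment about $c$, which equals $\mathbb Dx(1)$ only if $\mathbb Ex(1)=c$.

**Corollary 3.1**

Let $M=\max\{\mu_2(1),\frac45p_0\}$. For $1\le t<T$,

$$\frac49p_0\left(1-\frac tT\right)^2\le\mathbb Dx(t+1)\le M\left(1-\frac tT\right)^2. \tag{4.4}$$

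Unless $p_1=p_2=p_3=0$, the variance therefore tends to zero precisely when $t/T\to1$.

### 4.3 Stability of GWO under stagnation

A run has only $T$ iterations, so the limit $t\to\infty$ is taken with $t=T\to\infty$, as in the proof of [7, Proposition 3.5].

**Definition 1**: The GWO is *order-1 stable* if $\mathbb Ex_{ij}(T)$ converges as $T\to\infty$, for all $i,j$.

**Definition 2**: The GWO is *order-2 stable* if $\mathbb Dx_{ij}(T)\to0$ as $T\to\infty$, for all $i,j$.

Both properties follow from a bound on individual trajectories.

**Proposition 3.3**

Let $T\ge3$ and $L=3\max_k|p_k|$. For every choice of coefficients with $|A_k|\le a(t)$ and $0\le C_k\le2$ at each iteration,

$$|x(T)-c|\le\frac{60\,|x(1)-c|}{T^2}+\frac{62L}T. \tag{4.5}$$

**Proposition 3.4**

Under stagnation, the GWO is order-1 and order-2 stable. More precisely, $\mathbb Ex(t)=c$ for $2\le t\le T$, and $\mathbb E|x(T)-c|^r=O(T^{-r})$ for every $r>0$. In particular, $\mathbb Dx(T)=O(T^{-2})$.

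The proof in [7] gives $\mathbb Dx(T)=O(T^{-1})$. By Eq. (4.4), the order $T^{-2}$ is exact whenever some $p_k\ne0$.

## 5. Conclusion

The shape of the sampling distribution of the GWO comes from averaging the PDF of a sum of three uniform variables. Its order-2 stability comes from the schedule $a(t)$ and the bounds on the coefficients, whatever their distribution. Table I compares these arguments with the original ones.

Table I. Results of [7] and their proofs.

| Result in [7] | Argument in [7] | Argument here |
|---|---|---|
| Proposition 1.2, Corollary 1.1 | Areas of four plane regions | One integral (Proposition 1.1) |
| Corollaries 2.1–2.3 | Three separate analyses of convolutions | One moving average and rule (M) (Propositions 2.1, 2.2) |
| Propositions 3.1, 3.2 | Induction on the shape through sums and products | The same average and rule (Proposition 3.1) |
| Eq. (4.2), Proposition 3.3 | Five-fold sum and conversion of raw moments | One binomial sum (Proposition 3.2) |
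| Propositions 3.4, 3.5 | Shape theorem, variance recursion and its solution | Direct bound on trajectories (Propositions 3.3, 3.4) |

## Appendix

**Proof of proposition 1.1**

By Eqs. (3.1) and (3.2), given $R$, the variable $x'_k-p_k$ is uniform on $(-|S_k|,|S_k|)$. Rule (M) gives the shape, the radius $n_k$, and

$$g_k(p_k+v)=\frac1{2(n_k-m_k)}\int_{m_k}^{n_k}\frac{\mathbf 1\{|s|>|v|\}}{|s|}\,ds.$$

For $v\neq0$, the function $\operatorname{sgn}(s)\ln^+(|s|/|v|)$ is an indefinite integral of the integrand. This gives Eq. (3.3). □

**Proof of proposition 2.1**

Relabel so that $r_1\le r_2\le r_3$. The PDF of $r_1U_1+r_2U_2$ is the trapezoid

$$q(v)=\frac{\operatorname{length}\big([v-r_1,v+r_1]\cap[-r_2,r_2]\big)}{4r_1r_2}.$$

It is continuous, single-peak about $0$ with radius $r_1+r_2$, and at most $1/(2r_2)$. Adding $r_3U_3$ gives

$$f_r(v)=\frac1{2r_3}\int_{v-r_3}^{v+r_3}q(s)\,ds,\qquad f_r'(v)=\frac{q(v+r_3)-q(v-r_3)}{2r_3}.$$

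Thus $f_r$ is even, continuously differentiable, and positive exactly for $|v|<r_1+r_2+r_3$. For $v\ge0$ we have $|v+r_3|\ge|v-r_3|$, so $f_r'(v)\le0$. Finally, $|f_r'|\le1/(4r_2r_3)$, which implies Eq. (3.4) because $r_1^2\le r_2r_3$. □

**Proof of proposition 2.2**

By Eq. (3.2), the $R_k$ are independent and almost surely positive, with essential suprema $n_k/3$. Proposition 2.1 and rule (M) give $h(c+v)=\mathbb Ef_R(v)$, with the stated shape and radius.

Each $S_k$ is uniform on an interval or is a nonzero constant, so $\mathbb E|S_k|^{-2/3}<\infty$. By independence, $K=\frac14(R_1R_2R_3)^{-2/3}$ is integrable. We have $|f_R'|\le K$, and hence $f_R\le\frac K3\sum_kn_k$, since $f_R$ vanishes for $|v|\ge\frac13\sum_kn_k$. So $h$ is bounded, and dominated convergence shows that $h'(c+v)=\mathbb Ef_R'(v)$ exists and is continuous. Symmetry gives $h'(c)=0$. □

**Proof of proposition 3.1**

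Let $1\le t<T$. If the three radii at iteration $t$ are almost surely positive, then Eq. (3.1), proposition 2.1 and rule (M) show that $x(t+1)$ has a PDF that is single-peak about $c$. Its radius is $\operatorname{ess\,sup}(R_1+R_2+R_3)$, which must therefore equal $d_{t+1}$.

If $p_k\ne0$, then $R_k>0$ almost surely, because $C_kp_k$ has a PDF and is independent of $x(t)$. If $p_k=0$, we need $P\{x(t)=0\}=0$. This holds at $t=1$ by hypothesis, and at each later iteration because the preceding step produced a PDF.

Finally, applying Eq. (3.2) conditionally on $x(t)$ gives

$$d_{t+1}=\frac{a(t)}3\operatorname{ess\,sup}\sum_{k=1}^3\big(|x(t)-p_k|+|p_k|\big)\ge a(t)\,d_t$$

by the triangle inequality. Eq. (4.1) follows. □

**Proof of proposition 3.2**

Given $x(t),C_1,C_2,C_3$, the $U_k$ are independent and symmetric, so changing their signs does not change their joint law. We may therefore delete the absolute values in Eq. (2.1) without changing the law of $x(t+1)$. Hence $y(t+1)$ has the law of $a(t)(\xi y(t)+\eta)$, where $(\xi,\eta)$ is independent of $y(t)$. The binomial theorem gives Eq. (4.2).

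Since $(\xi,\eta)$ and $(-\xi,-\eta)$ have the same law, all the coefficients vanish for odd $r$. From $\mathbb EU_k^2=\frac13$, $\mathbb EC_k=1$ and $\mathbb EC_k^2=\frac43$, we get

$$\mathbb E\xi^2=\frac19,\qquad \mathbb E\xi\eta=-\frac1{27}\sum_k(p_k-c)=0,\qquad \mathbb E\eta^2=\frac1{27}\left(\frac43\sum_kp_k^2-3c^2\right)=\frac{p_0}9.$$

This proves Eq. (4.3). □

**Proof of corollary 3.1**

The lower bound follows from Eq. (4.3) and $\mu_2(t)\ge0$. If $\mu_2(t)\le M$, then $\mu_2(t)+p_0\le\frac94M$, so $\mu_2(t+1)\le M(1-t/T)^2\le M$. The upper bound follows by induction. □

**Proof of proposition 3.3**

Since $|C_kp_k-c|\le L$, Eq. (2.1) and the triangle inequality give $|y(t+1)|\le a(t)\big(|y(t)|+L\big)$. Iterating, and using $a(T-l)=2l/T$, we obtain

$$|y(T)|\le w_{T-1}|y(1)|+L\sum_{s=1}^{T-1}w_s,\qquad w_s=\prod_{l=1}^s\frac{2l}T.$$

Here $w_1=2/T$ and $w_2=8/T^2$. For $3\le s<T$, the factors with $l=3,\dots,s$ have arithmetic mean $(s+3)/T\le1+2/T$. The inequality of arithmetic and geometric means gives

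$$w_s\le\frac8{T^2}\left(1+\frac2T\right)^{s-2}\le\frac{8e^2}{T^2}<\frac{60}{T^2}.$$

Thus $w_{T-1}\le60/T^2$ and $\sum_sw_s\le62/T$, which proves Eq. (4.5). □

**Proof of proposition 3.4**

In Eq. (3.1), each $U_k$ has mean zero and is independent of the bounded variable $R_k$. Hence $\mathbb Ex(t)=c$ for $2\le t\le T$. By Eq. (4.5),

$$\mathbb E|x(T)-c|^r\le\left(\frac{60d_1}{T^2}+\frac{62L}T\right)^r=O(T^{-r}).$$

The case $r=2$ is order-2 stability. □

## References

[1] J. Kennedy, R. Eberhart, Particle swarm optimization, Proc. IEEE International Conference on Neural Networks, 1995, 1942–1948.

[2] R. Poli, Mean and variance of the sampling distribution of particle swarm optimizers during stagnation, IEEE Trans. Evol. Comput. 13 (2009) 712–721.

[3] M. R. Bonyadi, Z. Michalewicz, Stability analysis of the particle swarm optimization without stagnation assumption, IEEE Trans. Evol. Comput. 20 (2016) 814–819.

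[4] C. W. Cleghorn, A. P. Engelbrecht, Particle swarm stability: a theoretical extension using the non-stagnate distribution assumption, Swarm Intell. 12 (2018) 1–22.

[5] A.-I. Andriciuc, I. Popescu, D.-C. Turturean, Non-Gaussianity of the stagnation law in particle swarm optimization, arXiv:2607.23381, 2026.

[6] S. Mirjalili, S. M. Mirjalili, A. Lewis, Grey wolf optimizer, Adv. Eng. Softw. 69 (2014) 46–61.

[7] H. Wang, L. Shi, A theoretical framework and some promising findings of grey wolf optimizer, part I: analytical model of sampling distribution and stability analysis, arXiv preprint, March 2022.

[8] A. Ya. Khinchine, On unimodal distributions (in Russian), Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ. 2 (1938) 1–7.

[9] A. Wintner, Asymptotic Distributions and Infinite Convolutions, Edwards Brothers, Ann Arbor, 1938.

[10] S. Dharmadhikari, K. Joag-Dev, Unimodality, Convexity, and Applications, Academic Press, Boston, 1988.

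[11] W. Vervaat, On a stochastic difference equation and a representation of non-negative infinitely divisible random variables, Adv. Appl. Probab. 11 (1979) 750–783.
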